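\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\diam{{\mbox{\rm diam}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Expressivity of winner-take-all codes with balanced firing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random expansion of $x \in \R^d$ into $m$ units can be made sparse by letting each input activate $k$ units (winner-take-all), or by letting each unit respond to a $k/m$ fraction of the inputs (thresholding). We ask what the code can express when both constraints hold at once, as happens when winner-take-all is run with biases that equalize the firing rates.

We show that this code adapts to the intrinsic dimension of the data with no assumption on smoothness or density, and with no dependence on $d$. If the support has covering dimension $d_o \geq 1$, then the Hebbian readout approximates every Lipschitz function with mean error $\widetilde O((k/m)^{1/(2d_o)})$, for all $k \geq 1$. On a $C^\beta$ manifold of dimension $d_o \geq 2$, with $1 < \beta \leq 2$, the error is $\widetilde O((k/m)^{\beta/(2d_o)})$. The bounds tolerate noise and hold simultaneously for all biases that are roughly balanced. When $d$ is at least logarithmic in $m$, no choice of biases improves these exponents. In contrast, thresholding alone loses its adaptivity as soon as $\beta < 2$: there is a fixed manifold on which, unless $k$ is polynomially large, it assigns most inputs the all-zero code.
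\end{abstract}

\section{Introduction}

A population of neurons can be sparse in two senses: few cells respond to any one stimulus, and any one cell responds to few stimuli. In the mushroom body of the fly, feedback inhibition limits the number of Kenyon cells that an odor activates~\cite{LBCLM14}. Modeling work suggests that the second sense matters as well. Memory performance suffers when the cells differ in their average activity, and recovers when compensatory mechanisms equalize it~\cite{AVL21}.

Dasgupta and Tosh~\cite{DT20} studied the two kinds of sparsity as alternatives. In their model, an input $x \in \R^d$ is projected onto random directions $\theta_1, \ldots, \theta_m$, and one of two rules turns the projections into a code $z \in \{0,1\}^m$.
\begin{enumerate}
\item {\it $k$-winner-take-all.} The $k$ units with the largest $\theta_j \cdot x$ fire. Every input is then represented, but on low-dimensional data most units may be dead.
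\item {\it $k$-thresholding.} Unit $j$ fires on the $k/m$ fraction of inputs with the largest $\theta_j \cdot x$. Every unit is then used, but some inputs may be {\it silent}, meaning that they activate no unit.
\end{enumerate}
They asked how well a linear function of $z$, with Hebbian weights, approximates a Lipschitz function of $x$. For the first rule the error is roughly $(k/m)^{1/(d-1)}$, and for $k=1$ it is no better when the data lie on a circle. For the second, the error is $O((k/m)^{1/d_o})$ on a $d_o$-dimensional manifold. This last result needs positive reach, a nearly uniform distribution, a lower bound on $k$ whose constant is exponential in $d$, and a readout that is told which $\theta_j$ are close to the manifold. Later work has used these codes for classification~\cite{S24} and for density and mode estimation~\cite{ST26}, and has compared random directions with learned ones~\cite{ARS26}.

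Here we impose both constraints together. Each unit gets a bias $b_j$, the $k$ largest values of $\theta_j \cdot x + b_j$ win, and the biases are set so that no unit wins much more than its share. As with thresholding, just one number per unit depends on the data. The mechanism itself is old. It is the ``conscience'' of competitive learning~\cite{D88}, and it is used to balance the load in mixtures of experts~\cite{LBDGZ21,WGZSD24}. For $k=1$ and exact balance it is optimal transport from the data to the $\theta_j$~\cite{AHA98}. To our knowledge, it has not been asked what this mechanism can approximate when the directions are random. The concern is that a unit forced to take its share of the inputs might collect them from all over the input space.

We show that this rarely happens, and that the resulting code adapts to low-dimensional structure in much greater generality than either rule alone (Theorem~\ref{thm:main}). A bound on the covering numbers of the support is enough. The density is unrestricted, $k$ may be $1$, no units are discarded, and $d$ does not appear even in the constants. On smooth manifolds of dimension at least two we recover the exponent $1/d_o$, and as the support gets rougher the exponent falls gradually to $1/(2d_o)$. Our error is averaged over the data, whereas that of~\cite{DT20} is uniform. We will see that this change cannot be avoided.

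Two lower bounds complete the picture. Thresholding does not degrade in the same way: just below two derivatives, its exponent is of order $1/d$ (Theorem~\ref{thm:thresholding}). And in high ambient dimension, our exponents for $d_o \geq 2$ are the best that any biases can achieve (Theorem~\ref{thm:lower}).

The closest idea that we know of is the {\it lower complexity adaptation} of Hundrieser, Staudt and Munk~\cite{HSM24}. They show that the empirical optimal transport cost converges at a rate set by the simpler of the two measures, because that measure controls the entropy of the dual potentials. We also exploit the low complexity of a potential. Our task differs in that we must control the shapes of the cells, and do so for $k>1$, where the threshold for firing is not a convex function of the input.

The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}

Inputs are drawn from a distribution $\mu$ on the unit sphere $S^{d-1}$ that has no atoms. The rows $\theta_1, \ldots, \theta_m$ of the matrix $\Theta$ are independent $N(0,I_d)$ vectors. Given biases $b \in \R^m$, the {\it score} of unit $j$ is
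$$ h_j(x) = \theta_j \cdot x + b_j .$$
Rank the units by score, breaking ties by index, and let $T(x)$ be the first $k$ of them. The code $z$ is the indicator vector of $T(x)$, and the response region of unit $j$ is $C_j = \{x : j \in T(x)\}$.

For $B \geq 1$, call the biases {\it $B$-balanced} if $\mu(C_j) \leq Bk/m$ for every $j$. The firing rates $\mu(C_j)$ add up to $k$, so $B=1$ means that they all equal $k/m$. The usual variational argument~\cite{AHA98} shows that this is achievable.

\begin{lemma}
\label{lemma:existence}
With probability one over $\Theta$, there are $1$-balanced biases for every $1 \leq k \leq m$.
\end{lemma}

For a target function $f$ we use the Hebbian readout of~\cite{DT20},
\begin{equation}
\widehat f(x) = \frac{1}{k} \sum_{j=1}^m w_j z_j, \qquad w_j = \frac{1}{\mu(C_j)} \int_{C_j} f \, d\mu ,
\label{eq:readout}
\end{equation}
with $w_j = 0$ if $\mu(C_j) = 0$. Its error is measured by $\|\widehat f - f\|_1 = \int |\widehat f - f| \, d\mu$. To see why a uniform bound is out of reach, take $k=B=1$ and let the data form two separated clusters of irrational mass. Some unit must then fire on part of each cluster, and no readout can tell these parts apart.

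\subsection{Intrinsic dimension}

Let $L \geq 1$. We say that $M \subset S^{d-1}$ is {\it $(d_o,\beta)$-regular} with constant $L$ in either of the following cases.
\begin{itemize}
\item $\beta = 1$, $d_o > 0$ is real, and for every $0 < \eta \leq 1$ the set $M$ can be covered by at most $L\eta^{-d_o}$ balls of radius $\eta$ centered in $M$.
\item $1 < \beta \leq 2$, $d_o$ is a positive integer, and $M$ is covered by the images of at most $L$ continuously differentiable maps $\Gamma: [0,1]^{d_o} \to S^{d-1}$, each satisfying
$$ \|D\Gamma(t)\| \leq L, \qquad \|\Gamma(t') - \Gamma(t) - D\Gamma(t)(t'-t)\| \leq L \|t'-t\|^\beta \qquad \mbox{for all $t,t'$.}$$
\end{itemize}
The first case includes fractals and Lipschitz surfaces. The second includes compact $C^\beta$ manifolds and finite unions of them, which may intersect.

We write
$$ a = d_o/\beta, \qquad \ell = 4 + \log(m/\delta), $$
where $0 < \delta < 1$ is a failure probability. In Section~\ref{sec:upper} and its proofs, $C, C_0, C_1$ are constants that depend only on $d_o$, $\beta$ and $L$. The value of $C$ may change from line to line.

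\section{Approximation guarantees under balanced firing rates}
\label{sec:upper}

\subsection{Locality of response regions}

Define a {\it co-active pair} $(x,x')$ as follows: draw $x \sim \mu$, choose $j$ uniformly from $T(x)$, and draw $x'$ from $\mu$ conditioned on $C_j$.

\begin{lemma}
\label{lemma:pair}
In a co-active pair, both $x$ and $x'$ have distribution $\mu$, and unit $j$ is chosen with probability $\mu(C_j)/k$. If $f$ is $\lambda$-Lipschitz, then $\|\widehat f - f\|_1 \leq \lambda \, \E \|x - x'\|$.
\end{lemma}

We thus need co-active inputs to be close. Roughly speaking, unit $j$ fires where its score comes nearest to the upper envelope $\psi = \max_i h_i$, that is, at the near-maximizers of $\theta_j \cdot y - \psi(y)$. If $\psi$ were fixed in advance, these would usually lie close together, whatever the geometry of the data.

\begin{lemma}
\label{lemma:near-max}
Let $Y \subset \R^d$ be finite, let $\psi: Y \to \R$ be arbitrary, and let $\gamma > 0$. Define
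$$ A_\psi(\theta) = \Big\{ y \in Y : \ \theta \cdot y - \psi(y) \geq \max_{y' \in Y} \big(\theta \cdot y' - \psi(y')\big) - \gamma \Big\} .$$
For $\theta \sim N(0,I_d)$ and any $r > 0$,
$$ \pr\big(\diam(A_\psi(\theta)) > r\big) \ \leq \ \frac{4\pi\gamma}{r^2} \, \sqrt{2 \log |Y|} \ \max_{y \in Y} \|y\| .$$
\end{lemma}

In fact the envelope depends on all the rows, and on $m$ biases that are chosen after the rows are seen. We get around this by describing it approximately with a small set of units.

\begin{lemma}
\label{lemma:compression}
Let $M$ be $(d_o,\beta)$-regular and let $m^{-1/a} \leq \eta \leq 1$. There is a nonrandom set $Y \subset S^{d-1}$ of size at most $Cm^2$, such that every point of $M$ is within distance $\eta$ of $Y$, and such that with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $|\theta_j \cdot y| \leq C\sqrt{\ell}$ for all $j$ and all $y \in Y$.
\item[(b)] For every $b \in \R^m$ there is a set $J$ of at most $C\eta^{-a}$ units, each ranked first at some point of $Y$, with
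$$ \max_{j \in J} h_j(y) \ \geq \ \max_{1 \leq j \leq m} h_j(y) - C \sqrt{\ell} \, \eta \qquad \mbox{for all $y \in Y$.}$$
\end{enumerate}
\end{lemma}

Balance now plays two roles. First, it ensures that on most inputs no unit of $J$ fires. On such an input, all $k$ winners beat every unit of $J$, so all of them are close to the envelope. Second, it ensures that the few units whose near-maximizers are scattered account for little of the activity. This gives a tail bound.

\begin{lemma}
\label{lemma:locality}
Suppose $\mu$ is supported within distance $\sigma \leq 1$ of a $(d_o,\beta)$-regular set. With probability at least $1-\delta$ over $\Theta$, the following holds for all $k$, all $B$, and all $B$-balanced biases. For every $r > 0$ and every $\eta$ with $\max(\sigma, m^{-1/a}) \leq \eta \leq 1$, a co-active pair satisfies
$$ \pr\big(\|x - x'\| > r\big) \ \leq \ CB \left( \frac{\ell \eta}{r^2} + \frac{k+\ell}{m \, \eta^a} \right) .$$
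\end{lemma}

\subsection{A dimension-free approximation bound}

Our main result follows by choosing $\eta$ separately for each $r$ and integrating.

\begin{thm}
\label{thm:main}
Suppose $\mu$ is supported within distance $\sigma \leq 1$ of a $(d_o,\beta)$-regular set. With probability at least $1-\delta$ over $\Theta$, the following holds for all $1 \leq k \leq m$, all $B \geq 1$, all $B$-balanced biases, and all $\lambda$-Lipschitz functions $f$. Writing $\alpha = (k+\ell)/m$, the readout (\ref{eq:readout}) satisfies
$$ \|\widehat f - f\|_1 \ \leq \ C B \lambda \sqrt{\ell} \, \big( \sqrt{\sigma} + \epsilon \big),
\qquad \mbox{where} \quad
\epsilon = \left\{
\begin{array}{ll}
\alpha^{\beta/(2d_o)} & \mbox{if $d_o > \beta$,} \\
\ell \, \alpha^{\beta/(2d_o)} & \mbox{if $d_o = \beta$,} \\
\alpha^{\beta/(\beta + d_o)} & \mbox{if $d_o < \beta$.}
\end{array}
\right. $$
\end{thm}

For $\beta = 2$ and $d_o \geq 2$, this is the exponent of~\cite[Theorem 8]{DT20}, now with no condition on $k$, the reach or the density. For $\beta = 1$, it gives adaptivity under a covering assumption alone. The code is not told $d_o$, $\beta$ or $\sigma$. Moreover, the bound does not depend on how the biases were found, so it applies to any homeostatic rule that keeps the firing rates below a constant multiple of $k/m$.

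The third case concerns only curves and sets of dimension less than one. On a smooth curve, such as the circle that defeats plain winner-take-all, the exponent is $2/3$. The loss comes from the tail in Lemma~\ref{lemma:locality}: when $\sigma = 0$ and $B$ is constant, the {\it median} of $\|x-x'\|$ is $O(\sqrt{\ell} \, \alpha^{\beta/(2d_o)})$ in all three cases, by (\ref{eq:tail}) below.

\section{Thresholding on rough manifolds}

Is either constraint enough by itself? For winner-take-all with $k=1$ and unit-length rows, \cite[Theorem 4]{DT20} shows that it is not. Gaussian rows do no better. On a great circle the only winners are the vertices of the convex hull of $m$ planar Gaussian points, and there are $O(\sqrt{\log m})$ of these on average~\cite{RS63}.

Thresholding has equal firing rates but no competition between units. An input activates a unit only if it nearly maximizes that unit's projection. If the manifold bends in all normal directions at all scales, a typical input does so only when $\theta_j$ is almost parallel to it, and this is very rare.

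Call $\mu$ {\it nearly uniform} on $M$ if balls of radius $r \leq 1$ centered in $M$ have mass within constant factors of $r^{d_o}$. Under $k$-thresholding, the response regions are the sets $C_j = \{x: \theta_j \cdot x \geq \tau_j\}$ of mass $k/m$. The Hebbian readout is then $\widehat f = \sum_j w_j z_j / \sum_j z_j$, with $w_j$ as in (\ref{eq:readout}), and with $\widehat f = 0$ on silent inputs.

\begin{thm}
\label{thm:thresholding}
Fix integers $d_o \geq 1$ and $d \geq d_o + 2$, and fix $1 < \beta < 2$. Let
$$ D = d_o + (2-\beta)(d-1-d_o) .$$
There are a $(d_o,\beta)$-regular manifold with boundary $M \subset S^{d-1}$, a nearly uniform distribution $\mu$ on $M$, and a constant $c > 0$, such that $k$-thresholding has the following properties for all $1 \leq k < m$.
\begin{enumerate}
\item[(a)] If $k \leq c \, m^{1-d_o/D}$, the silent inputs have expected mass at least $3/4$.
\item[(b)] Whatever the value of $k$, some $1$-Lipschitz $f$ has $\E_\Theta \|\widehat f - f\|_1 \geq c \, m^{-1/D}$.
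\end{enumerate}
\end{thm}

Thus the reach condition in~\cite{DT20} cannot be relaxed to $C^\beta$ smoothness for any $\beta < 2$. As $\beta \to 1$, the exponent $1/D$ tends to $1/(d-1)$, and nothing is gained from the low dimension of the data. On the same manifold, the balanced code has an exponent that does not involve $d$.

\section{The limits of tuning biases}

The exponent in Theorem~\ref{thm:main} falls short of $1/d_o$ when $\beta < 2$. The reason is that a displacement of size $s$ off a smooth surface affects the competition about as much as a displacement of size $\sqrt{s}$ along it. A $C^\beta$ manifold can have bumps of width $h$ and height $h^\beta$. If there are more bumps than the biases can correct for, the code is blurred at scale $h^{\beta/2}$. The next theorem makes this precise, and applies whether or not the biases are balanced.

\begin{thm}
\label{thm:lower}
For each integer $d_o \geq 1$ there are constants $L, c, m_o > 0$ with the following property. Let $1 \leq \beta \leq 2$, $m \geq m_o$, $1 \leq k \leq m$ and $d > 2d_o$. Then there are a manifold $M \subset S^{d-1}$ that is $(d_o,\beta)$-regular with constant $L$, a nearly uniform distribution $\mu$ on $M$, and a $1$-Lipschitz $f: M \to \R$, such that with probability at least $1/2$ over $\Theta$,
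$$ \Big\| \frac{1}{k} \sum_j w_j z_j - f \Big\|_1 \ \geq \ \frac{c \, m^{-4/(d-2d_o)}}{\log^{10} m} \left( \frac{k}{m} \right)^{\beta/(2d_o)} $$
for all biases $b \in \R^m$ and all weights with $|w_j| \leq \sup |f|$. When $k=1$, the same bound holds for every function of $z$.
\end{thm}

Hebbian weights satisfy the condition, and the factor $m^{-4/(d-2d_o)}$ is at least $e^{-4}$ once $d \geq 2d_o + \log m$. So for integers $d_o \geq \beta$, the noiseless bound of Theorem~\ref{thm:main} is optimal among dimension-free bounds, in both $k$ and $m$, up to logarithmic factors. In comparison, rows drawn from a nearly uniform distribution on $M$ attain the exponent $1/d_o$~\cite[Theorem 9]{DT20}. On smooth manifolds of dimension at least two, tuning the biases therefore gives the same exponent as tuning the rows. On Lipschitz manifolds, it requires $m/k$ to be roughly squared.

\section{Discussion}

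Competition between units and control of their firing rates each remove a failure of the other: the first rules out silent inputs and the second rules out idle capacity. We have seen that together they also force most response regions to be local, for any distribution of low covering dimension.

Some cases remain open. For curves with $\beta > 1$, our upper and lower bounds on the mean error have exponents $\beta/(\beta+1)$ and $\beta/2$, and we do not know which is right under exact balance. We have not determined the best exponent when $d$ is small and fixed. For $k > 1$, Theorem~\ref{thm:lower} says nothing about readouts with large weights.

Our tools have several antecedents. Lemma~\ref{lemma:near-max} is a quantitative form of the fact that convex functions are differentiable almost everywhere. Related estimates appear in work on multiple valleys of Gaussian fields~\cite{C14} and on the stability of optimal transport~\cite{CDM24}. The set $J$ of Lemma~\ref{lemma:compression} is a kernel in the sense of~\cite{AHV04}, and its construction adapts Dudley's approximation of convex bodies~\cite{D74}. The union bound over choices of $J$ is a sample compression argument~\cite{LW86}. The reduction from $k$ winners to one in Theorem~\ref{thm:lower} is a random sampling argument in the style of Clarkson and Shor~\cite{CS89}.

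\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:existence}}

For $i \neq j$ and $x \neq x'$, the variable $(\theta_i - \theta_j) \cdot (x-x')$ is almost surely nonzero. Since $\mu$ has no atoms, Fubini's theorem shows that for almost every $\Theta$, the law of $(\theta_i - \theta_j) \cdot x$ under $\mu$ has no atoms either. Ties then have mass zero for every $b$. Hence
$$ G(b) = \int \max_{|S| = k} \sum_{j \in S} h_j(x) \, d\mu(x) - \frac{k}{m} \sum_j b_j $$
is convex and has partial derivatives $\mu(C_j) - k/m$. It suffices to show that $G$ attains its minimum, and we may assume $k < m$.

Adding a constant to all the biases leaves $G$ unchanged. Also, $G$ is within a bounded distance of $\max_{|S|=k} \sum_{j \in S} b_j - (k/m) \sum_j b_j$. This function is continuous, positively homogeneous, and strictly positive at nonconstant $b$. Thus $G(b) \to \infty$ as $b \to \infty$ in the hyperplane $\sum_j b_j = 0$, and a minimizer exists.

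\subsection{Proof of Lemma~\ref{lemma:pair}}

The probability that unit $j$ is chosen and $x$ lies in a set $U$ is $\mu(U \cap C_j)/k$. So $j$ has the stated law, and given $j$, the points $x$ and $x'$ are identically distributed. By construction, $\widehat f(x) = \E[f(x') \mid x]$ for almost every $x$. Therefore $\|\widehat f - f\|_1 \leq \E|f(x') - f(x)| \leq \lambda \, \E\|x-x'\|$.

\subsection{Proof of Lemma~\ref{lemma:near-max}}

Let $\phi(\theta) = \max_{y \in Y} (\theta \cdot y - \psi(y))$, and let $\xi$ be an independent $N(0,I_d)$ vector. For $t > 0$, put
$$ g(\theta) = \E_\xi \, \phi(\theta + t\xi) - \phi(\theta) .$$
This is nonnegative, since $\phi$ is convex. The vector $\theta + t\xi$ has the law of $\sqrt{1+t^2} \, \theta$, and for $s \geq 1$ we have $\phi(s\theta) \leq \phi(\theta) + (s-1) \max_y \theta \cdot y$. Thus
$$ \E \, g(\theta) \ \leq \ \frac{t^2}{2} \, \E \max_{y \in Y} \theta \cdot y \ \leq \ \frac{t^2}{2} \sqrt{2 \log |Y|} \, \max_{y \in Y} \|y\| .$$
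On the other hand, if $y, y' \in A_\psi(\theta)$ and $\|y - y'\| > r$, then
$$ g(\theta) \ \geq \ t \, \E \max(\xi \cdot y, \, \xi \cdot y') - \gamma \ \geq \ \frac{tr}{\sqrt{2\pi}} - \gamma .$$
Take $t = 2\sqrt{2\pi} \, \gamma/r$, which makes the right-hand side equal to $\gamma$, and apply Markov's inequality.

\subsection{Proof of Lemma~\ref{lemma:compression}}

If $\beta = 1$, let $Y$ be the centers of a smallest $\eta$-cover, so that $|Y| \leq L\eta^{-a} \leq Lm$. Part (a) is a Gaussian tail bound and a union bound. For (b), let $J$ consist of the first-ranked unit at each point of $Y$.

Now let $\beta > 1$. Choose a grid $G \subset [0,1]^{d_o}$ that comes within $\eta/L$ of every point of the cube, with $|G| \leq C\eta^{-d_o} \leq Cm^2$. Let $Y$ be the union of the sets $\Gamma(G)$ over the maps $\Gamma$ that cover $M$. Consider the vectors
$$ \Gamma(t), \qquad \partial_i \Gamma(t), \qquad \Gamma(t') - \Gamma(t) - D\Gamma(t)(t'-t) \qquad (t,t' \in G, \ \ 1 \leq i \leq d_o).$$
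There are at most $Cm^4$ of them. So with probability at least $1-\delta$, each such vector $v$ has $|\theta_j \cdot v| \leq C_0 \sqrt{\ell} \, \|v\|$ for all $j$. Assume this event, which implies (a).

Fix any $b$. It is enough to construct $J$ for a single map $\Gamma$ and then take a union. Abbreviate $h_j(\Gamma(t))$ to $h_j(t)$, and set
$$ g_j(t) = D\Gamma(t)^T \theta_j, \qquad \rho = \eta^{1/\beta}, \qquad \Lambda = C_0 L \sqrt{\ell} \, \rho^{\beta-2} .$$
We have $\rho \leq 1$, and $s^\beta \leq \rho^{\beta-2}(\rho^2 + s^2)$ for all $s \geq 0$. So for $t,t' \in G$ we get $\|g_j(t)\|_\infty \leq \Lambda$ and
\begin{equation}
\big| h_j(t') - h_j(t) - g_j(t) \cdot (t'-t) \big| \ \leq \ \Lambda \big(\rho^2 + \|t'-t\|^2\big) .
\label{eq:taylor}
\end{equation}

Let $j(t)$ be the first-ranked unit at $\Gamma(t)$, and define
$$ u(t) = g_{j(t)}(t)/\Lambda + 3t \ \in \ [-1,4]^{d_o} .$$
Divide $[-1,4]^{d_o}$ into at most $C\rho^{-d_o} = C\eta^{-a}$ boxes of diameter at most $\rho$. For each box that meets $u(G)$, choose one representative $t \in G$ with $u(t)$ in that box, and put $j(t)$ into $J$.

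Take any $t' \in G$, and let $t$ be the representative of the box containing $u(t')$. Write $j = j(t)$, $j' = j(t')$ and $\Delta = t'-t$. Using $h_j(t) \geq h_{j'}(t)$, and then (\ref{eq:taylor}) twice,
\begin{align*}
h_{j'}(t') - h_j(t')
&\leq \big(h_{j'}(t') - h_{j'}(t)\big) - \big(h_j(t') - h_j(t)\big) \\
&\leq \big(g_{j'}(t') - g_j(t)\big) \cdot \Delta + 2\Lambda\big(\rho^2 + \|\Delta\|^2\big) \\
&= \Lambda \Big( \big(u(t') - u(t)\big) \cdot \Delta - \|\Delta\|^2 + 2\rho^2 \Big) \\
&\leq \Lambda \big( \rho\|\Delta\| - \|\Delta\|^2 + 2\rho^2 \big) \ \leq \ 3\Lambda\rho^2 \ = \ 3 C_0 L \sqrt{\ell} \, \eta .
\end{align*}
Since $j \in J$ and $j'$ has the highest score at $t'$, this proves (b).

\subsection{Proof of Lemma~\ref{lemma:locality}}

By rounding $\eta$ upward, we may assume that it is a power of two. There are $n \leq C\ell$ such values. Fix one, and let $\delta' = \delta/(3n)$, so that $\log(m/\delta') \leq C\ell$. We define three events, each of probability at least $1-\delta'$. None of them depends on $k$ or on a choice of biases.

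\medskip\noindent
{\it The first event} is that of Lemma~\ref{lemma:compression}, applied with $\delta'$. Let $Y$ be the set it provides. Choose $C_1$ large enough that (a) and (b) hold with constant $C_1$ and our present $\ell$, and put
$$ \gamma_o = C_1 \sqrt{\ell} \, \eta, \qquad K = \lceil C_1 \eta^{-a} \rceil .$$

\noindent
{\it The second event} lets us replace inputs by points of $Y$. For $x$ in the support of $\mu$, let $y(x)$ be a nearest point of $Y$, so that $\|x - y(x)\| \leq \sigma + \eta \leq 2\eta$. Call $x$ {\it ordinary} if $|\theta_j \cdot (x - y(x))| \leq \gamma_o$ for all $j$. A fixed $x$ fails to be ordinary with probability at most $2m \exp(-C_1^2 \ell/8)$, which is at most $\delta'/m$ if $C_1$ is large enough. By Markov's inequality, with probability at least $1-\delta'$ the ordinary inputs have mass at least $1 - 1/m$.

\medskip\noindent
{\it The third event} covers all possible descriptions of the envelope. A {\it sketch} consists of a nonempty set $J$ of at most $K$ units and, for each $j \in J$, an integer multiple $\tilde b_j$ of $\gamma_o$ in the interval $[-2C_1\sqrt{\ell} - \gamma_o, \, 0]$. The number of sketches is at most $(m(2/\eta + 2))^K \leq e^{CK\ell}$. A sketch defines a function
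$$ \psi(y) = \max_{j \in J} \, (\theta_j \cdot y + \tilde b_j) $$
on $Y$. Call a unit $j \notin J$ {\it $r$-wide} for this sketch if $\diam(A_\psi(\theta_j)) > r$, where $A_\psi$ is as in Lemma~\ref{lemma:near-max} with $\gamma = 4\gamma_o$.

Fix a sketch and condition on the rows in $J$. The other units are then $r$-wide independently, each with some probability $p \leq C\ell\eta/r^2$ by Lemma~\ref{lemma:near-max}. The number $N$ of $r$-wide units has $\E e^N \leq e^{2mp}$, so $\pr(N \geq 2mp + s) \leq e^{-s}$. Take a union bound over all sketches and all powers of two $r \in [\eta,1]$. With probability at least $1-\delta'$, all of them satisfy
\begin{equation}
\#\{\mbox{$r$-wide units}\} \ \leq \ C \left( \frac{m\ell\eta}{r^2} + K\ell \right) .
\label{eq:wide}
\end{equation}

Now assume the three events, and take any $k$ and any $B$-balanced biases. Shift the biases so that $\max_j b_j = 0$. Let $J$ be the set from Lemma~\ref{lemma:compression}(b). Each $j \in J$ is ranked first somewhere on $Y$, so $b_j \geq -2C_1\sqrt{\ell}$ by part (a). Rounding these biases down to multiples of $\gamma_o$ gives a sketch. On $Y$, its function $\psi$ satisfies
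\begin{equation}
\psi \ \leq \ \max_{i \in J} h_i \qquad \mbox{and} \qquad h_j \ \leq \ \psi + 2\gamma_o \quad \mbox{for every $j$.}
\label{eq:sandwich}
\end{equation}

Call an input {\it good} if it is ordinary and activates no unit of $J$. By balance, the inputs that are not good have mass at most $(1 + KBk)/m$. Suppose $x$ is good and $j \in T(x)$. Then $j \notin J$ and $h_j(x) \geq \max_{i \in J} h_i(x)$. Since $x$ is ordinary, the first part of (\ref{eq:sandwich}) gives
$$ h_j(y(x)) \ \geq \ \psi(y(x)) - 2\gamma_o .$$
By the second part, $y(x)$ maximizes $h_j - \psi$ over $Y$ to within $4\gamma_o$. The constant $b_j$ does not affect this property, so $y(x) \in A_\psi(\theta_j)$.

Consider a co-active pair $(x,x')$ with unit $j$, and a power of two $r \in [\eta,1]$. If both inputs are good and $j$ is not $r$-wide, then $\|x - x'\| \leq r + 4\eta$. By Lemma~\ref{lemma:pair}, each input has law $\mu$ and each unit is chosen with probability at most $B/m$. So (\ref{eq:wide}) yields
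$$ \pr\big(\|x-x'\| > r + 4\eta\big) \ \leq \ \frac{2(1 + KBk)}{m} + CB\left( \frac{\ell\eta}{r^2} + \frac{K\ell}{m} \right) \ \leq \ CB \left( \frac{\ell\eta}{r^2} + \frac{k+\ell}{m \, \eta^a} \right) .$$
Finally, consider a general $r$. The claim of the lemma is trivial if $r \geq 2$, and also if $r \leq 8\eta$, provided $C \geq 16$. Otherwise, apply the last display with a power of two in $[r/4,r/2]$.

\subsection{Proof of Theorem~\ref{thm:main}}

Assume the event of Lemma~\ref{lemma:locality}. The error never exceeds $2\lambda$, so we may take $\alpha \leq 1$. Let $r_o = \sqrt{\ell} \, \alpha^{1/(2a)}$. For $r_o \leq r \leq 2$, the number $\eta_r = (\alpha r^2/\ell)^{1/(1+a)}$ satisfies $m^{-1/a} \leq \alpha^{1/a} \leq \eta_r \leq 1$. Applying the lemma with $\eta = \max(\sigma, \eta_r)$ gives
\begin{equation}
\pr\big(\|x-x'\| > r\big) \ \leq \ CB \left( \frac{\ell\sigma}{r^2} + \Big(\frac{r_o}{r}\Big)^{2a/(1+a)} \right) .
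\label{eq:tail}
\end{equation}
To bound $\E\|x-x'\|$, integrate this over $\max(r_o, \sqrt{\ell\sigma}) \leq r \leq 2$, and bound the probability by $1$ for smaller $r$. The small values of $r$ and the first term together contribute at most $r_o + CB\sqrt{\ell\sigma}$. The integral of $(r_o/r)^{2a/(1+a)}$ is at most
$$ Cr_o \ \ \mbox{if $a > 1$}, \qquad C\ell r_o \ \ \mbox{if $a = 1$}, \qquad C r_o^{2a/(1+a)} \leq C\sqrt{\ell} \, \alpha^{1/(1+a)} \ \ \mbox{if $a < 1$}.$$
In each case, both this quantity and $r_o$ are at most $C\sqrt{\ell} \, \epsilon$. Lemma~\ref{lemma:pair} completes the proof.

\subsection{Proof of Theorem~\ref{thm:thresholding}}

Write $p = d_o$ and $q = d-1-p$. Constants in this proof may depend on $d$, $p$ and $\beta$.

\medskip\noindent
{\it The manifold.} Choose a smooth $1$-periodic function $G: \R \to \R^q$ with $\|G\| \leq 1$ that vanishes on $[0,0.9]$ and takes each of the values $\pm e_1, \ldots, \pm e_q$ on an interval of length $\kappa > 0$. For an integer $A \geq 4$ to be fixed below, define
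$$ W(s) = \sum_{i \geq 1} A^{-\beta i} G(A^i s), \qquad y(t) = \Big( \frac{t}{2\sqrt{p}}, \ W(t_1) \Big), \qquad \Gamma(t) = \Big( y(t), \ \sqrt{1 - \|y(t)\|^2} \Big) $$
for $t \in [0,1]^p$. Note that $\|y(t)\|^2 \leq 1/2$. The series for $W'$ converges absolutely and uniformly, and
$$ \|W'(s) - W'(s')\| \ \leq \ C \sum_{i \geq 1} A^{(1-\beta)i} \min(1, A^i|s-s'|) \ \leq \ C|s-s'|^{\beta-1} .$$
So $M = \Gamma([0,1]^p)$ is $(p,\beta)$-regular. Let $\mu$ be the law of $\Gamma(t)$ for uniform $t$. It is nearly uniform because $\Gamma$ is bi-Lipschitz.

\medskip\noindent
{\it Part (a).} Let $h = A^{-n}$ for an integer $n \geq 1$. Split $W(s) = W_1(s) + h^\beta G(s/h) + W_2(s)$ into the terms with $i < n$, $i = n$ and $i > n$. Then
$$ \|W_1''\|_\infty \leq \frac{\|G''\|_\infty \, h^{\beta-2}}{A^{2-\beta} - 1}, \qquad \|W_2\|_\infty \leq \frac{h^\beta}{A^\beta - 1} .$$
We can therefore fix $A$, independently of $n$, so that whenever $G(s/h) = 0$ and $|s'-s| \leq 2h$,
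\begin{equation}
\big\| W(s') - W(s) - W_1'(s)(s'-s) - h^\beta G(s'/h) \big\| \ \leq \ \frac{h^\beta}{2\sqrt{q}} .
\label{eq:wiggle}
\end{equation}

Call $t$ {\it typical} if $G(t_1/h) = 0$ and $t \in [2h, 1-2h]^p$. When $h \leq 1/(40p)$, the typical points have measure at least $0.8$. Fix a typical $t$ and a row $\theta$. The function $F(y) = \theta \cdot (y, \sqrt{1-\|y\|^2})$ has Hessian of norm at most $C\|\theta\|$ on the ball $\|y\|^2 \leq 1/2$. Write
$$ \nabla F(y(t)) = (u,v) \in \R^p \times \R^q, \qquad g = \frac{u}{2\sqrt{p}} + \big(v \cdot W_1'(t_1)\big) e_1 \in \R^p .$$
By Taylor's theorem and (\ref{eq:wiggle}), every $\Delta \in [-2h,2h]^p$ satisfies
$$ \theta \cdot \Gamma(t+\Delta) - \theta \cdot \Gamma(t) \ \geq \ g \cdot \Delta + h^\beta \, v \cdot G\Big(\frac{t_1 + \Delta_1}{h}\Big) - \frac{h^\beta \|v\|}{2\sqrt{q}} - C\|\theta\| h^2 .$$
Restrict each $\Delta_i$ to $[h,2h]$ if $g_i \geq 0$, and to $[-2h,-h]$ otherwise. The argument of $G$ then ranges over a full period. So on a set of $\Delta$ of measure at least $\kappa h^p$ we also have $v \cdot G((t_1+\Delta_1)/h) \geq \|v\|/\sqrt{q}$, and hence
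$$ \theta \cdot \Gamma(t+\Delta) - \theta \cdot \Gamma(t) \ \geq \ h\|g\| + \frac{h^\beta\|v\|}{2\sqrt{q}} - C\|\theta\|h^2 .$$
Suppose that $k/m < \kappa h^p$ and that the unit with row $\theta$ fires on $\Gamma(t)$. It cannot fire on all these points $\Gamma(t+\Delta)$ as well, so the right-hand side is negative. Thus
\begin{equation}
\|g\| \leq Ch\|\theta\| \qquad \mbox{and} \qquad \|v\| \leq Ch^{2-\beta}\|\theta\| .
\label{eq:cone}
\end{equation}

Let $\zeta$ be the last coordinate of $\theta$. The linear map $\theta \mapsto (g,v,\zeta)$ is a composition of two bounded shears and a fixed scaling, so its inverse is bounded uniformly in $t$ and $n$. The rows satisfying (\ref{eq:cone}) form a cone. Its Gaussian measure equals the fraction of the unit ball that it occupies, which is therefore at most $Ch^{p + (2-\beta)q} = Ch^D$.

Now let $k/m \leq c_1 m^{-p/D}$ for a small constant $c_1$, and take the largest $n$ with $k/m < \kappa h^p$. Then $h \leq C(k/m)^{1/p}$. If $c_1$ is small enough, such an $n \geq 1$ exists, $h \leq 1/(40p)$, and a typical input activates some unit with probability at most $Cmh^D \leq 1/16$. The expected mass of the silent inputs is thus at least $0.8 \cdot 15/16 = 3/4$.

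\medskip\noindent
{\it Part (b).} First suppose $k/m \leq c_1 m^{-p/D}$, and take $f(x) = x_1$. Under $\mu$, this function is uniformly distributed on an interval. On a set of mass $s$, every constant therefore has error $\Omega(s^2)$. By part (a), the expected error on the silent inputs is $\Omega(1)$.

Otherwise, divide $[0,1]^p$ into $N^p$ cubes $Q$ of side $1/N$, and give them independent uniform signs $\varepsilon_Q$. For $t \in Q$, let $f(\Gamma(t)) = \varepsilon_Q \, \mbox{dist}(t, \partial Q)/(2\sqrt{p})$. This function is $1$-Lipschitz, with $|f| \leq 1/N$ and $\|f\|_1 = c_2/N$ for a constant $c_2 > 0$. Averaging over the signs,
$$ \E \, w_j^2 \ \leq \ \frac{1}{N^2} \sum_Q \left( \frac{\mu(C_j \cap \Gamma(Q))}{k/m} \right)^2 \ \leq \ \frac{1}{N^2} \cdot \frac{m}{kN^p} .$$
Take $N = \lceil (4m/(c_2^2 k))^{1/p} \rceil$, which is $O(m^{1/D})$. Then $\E|w_j| \leq c_2/(2N)$ for each $j$, so $\E\|\widehat f\|_1 \leq c_2/(2N)$ and $\E\|\widehat f - f\|_1 \geq c_2/(2N)$. This holds for almost every $\Theta$. Some fixed choice of signs therefore achieves the bound on average over $\Theta$.

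\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, $p = d_o$ and $\ell = \log m$. Constants depend only on $p$, and $o(1)$ refers to $m \to \infty$, uniformly in $k$, $d$ and $\beta$. Let $q = \min(d - 2p, \lfloor \ell \rfloor)$. We place the data in the first $2p+q$ coordinates and ignore the others, writing $\theta_j = (u_j, v_j) \in \R^{2p} \times \R^q$.

Let $n$ be the smallest power of two with $n^p \geq \ell^2 m/k$, and set
$$ \omega = \frac{m^{-2/q}}{\ell}, \qquad s = \frac{\omega^2 n^{-\beta}}{\ell^7}, \qquad \gamma = \frac{s \, \omega^2}{\ell^3} .$$
Let $r$ be the largest power of two with $r^2 \leq \gamma/\ell^2$. Then
\begin{equation}
r \ \geq \ \frac{m^{-4/q} \, n^{-\beta/2}}{2\ell^8} \ \geq \ \frac{m^{-4/q}}{4\ell^{10}} \left( \frac{k}{m} \right)^{\beta/(2p)} .
\label{eq:r}
\end{equation}
Since $m^{-4/q} \geq e^{-8} m^{-4/(d-2p)}$, it is enough to show that the error is $\Omega(r)$.

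\medskip\noindent
{\it The manifold.} Embed the torus $(\R/\mathbb{Z})^p$ in $S^{2p-1}$ by $\iota(t) = p^{-1/2}(\cos 2\pi t_i, \sin 2\pi t_i)_{i \leq p}$. Call $t$ a {\it left} point if $t_1 \bmod 2r$ lies in $[0,r)$, and call $t' = t + re_1$ its {\it twin}. The left points and their twins partition the torus.

Divide the torus into cubes of side $1/n$, and group them into {\it blocks} as follows. If $r < 1/n$, each cube is a block. If $r \geq 1/n$, a block consists of a cube of left points and the cube of their twins. Either way, twins lie in the same block. Give the blocks independent $N(0,I_q)$ vectors, and let $V(t)$ be the vector of the block containing $t$.

Let $\chi$ be a smooth $[0,1]$-valued function on the torus that vanishes near the faces of the cubes, equals $1$ on a set of measure at least $0.9$, and has first and second derivatives $O(n)$ and $O(n^2)$. Define
$$ \Gamma(t) = \frac{\big(\iota(t), \ s\chi(t)V(t)\big)}{\sqrt{1 + \|s\chi(t)V(t)\|^2}} .$$
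Let $M$ be the image of $\Gamma$, and let $\mu$ be the law of $\Gamma(t)$ for uniform $t$.

With probability $1 - o(1)$, we have
\begin{equation}
\max_j \|\theta_j\| \leq \ell \quad \mbox{and} \quad \min_{i \neq j} \|v_i - v_j\| > \omega,
\label{eq:rows}
\end{equation}
and also $\max_t \|V(t)\| \leq \ell$. Indeed, each of these polynomially many norms exceeds $\ell$ with probability $e^{-\Omega(\ell^2)}$, and $\pr(\|v_i - v_j\| \leq \omega) \leq \omega^q \leq 1/(m^2\ell)$.

When $\|V\| \leq \ell$, the map $s\chi V$ is bounded by $1$, and its first and second derivatives are $O(n^{1-\beta})$ and $O(n^{2-\beta})$. Its first-order Taylor remainder over a distance $\Delta$ is therefore $O(\min(n^{1-\beta}\Delta, n^{2-\beta}\Delta^2)) = O(\Delta^\beta)$. It follows that $\Gamma$ is Lipschitz and that $M$ is $(p,\beta)$-regular, with constants depending only on $p$. The first $2p$ coordinates of $\Gamma(t)$ are $\iota(t)$ times a scalar in $[1/\sqrt{2},1]$, so $\Gamma$ is bi-Lipschitz and $\mu$ is nearly uniform. For a small constant $c_1$, the function
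$$ f(\Gamma(t)) = c_1 r \sin(\pi t_1/r) $$
is $1$-Lipschitz. It takes opposite values at twins.

Let $P$ be the set of left points $t$ with $\chi(t) = \chi(t') = 1$. The left points outside $P$ have measure at most $0.1$. We first show that a small set of units can seldom distinguish a point of $P$ from its twin.

\begin{lemma}
\label{lemma:twins}
Let $\varepsilon = 10^{-4}$. With probability $1 - o(1)$ over $\Theta$ and $V$, the following holds for all biases and all nonempty sets $S$ of at most $3m/k$ units. The set of $t \in P$ for which the first-ranked unit of $S$ differs at $\Gamma(t)$ and $\Gamma(t')$ has measure at most $\varepsilon$.
\end{lemma}

\begin{proof}
Fix rows that satisfy (\ref{eq:rows}). For now, also fix $S$ and $b$. For $\xi \in \R^q$, define the unnormalized scores
$$ H_j(t,\xi) = u_j \cdot \iota(t) + s \, v_j \cdot \xi + b_j .$$
Call $(t,\xi)$ {\it stable} if one unit of $S$ leads all the others in $S$ by more than $2\gamma$, both at $(t,\xi)$ and at $(t + re_1,\xi)$. We claim that if $t$ is uniform on the torus and $\xi \sim N(0,I_q)$, then $(t,\xi)$ is stable with probability $1 - O(1/\ell)$.

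First fix $t$, and apply Lemma~\ref{lemma:near-max} to the Gaussian vector $\xi$, with $Y = \{v_j : j \in S\}$, $\psi(v_j) = -(u_j \cdot \iota(t) + b_j)/s$, and slack $2\gamma/s$. The points of $Y$ are more than $\omega$ apart. So the top two scores are within $2\gamma$ of each other with probability at most
$$ \frac{8\pi\gamma}{s \, \omega^2} \cdot \sqrt{2\ell} \cdot \ell \ = \ O(1/\ell) .$$
The same holds at $t + re_1$.

Next fix $\xi$. Let $\Psi(t) = \max_{j \in S} H_j(t,\xi)$, let $j(t)$ attain this maximum, and put $R_{\pm}(t) = \Psi(t \pm re_1) - H_{j(t)}(t \pm re_1, \xi) \geq 0$. Each $H_j$ has second derivative at most $4\pi^2\ell$ in absolute value along $e_1$, so
$$ R_+(t) + R_-(t) \ \leq \ \Psi(t + re_1) + \Psi(t - re_1) - 2\Psi(t) + 4\pi^2\ell r^2 .$$
The terms in $\Psi$ cancel when we average over the torus. Hence $\pr(R_+ > \gamma) \leq 4\pi^2\ell r^2/\gamma = O(1/\ell)$. If both leads exceed $2\gamma$ and $R_+(t) \leq \gamma$, then $j(t)$ is also the leader at $t + re_1$. This proves the claim.

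Let $Z$ be the measure of the set of $t \in P$ for which $(t,V(t))$ is unstable. By the claim, $\E Z \leq \varepsilon/2$ for large $m$. Moreover, $Z$ is a sum of at most $n^p$ independent terms, one for each block, and each lies in $[0,n^{-p}]$. Hoeffding's inequality gives
$$ \pr(Z > \varepsilon) \ \leq \ \exp(-\varepsilon^2 n^p/2) \ \leq \ \exp\big(-\varepsilon^2\ell^2 m/(2k)\big) .$$
Consider all pairs consisting of a set $S$ and biases on $S$ that are multiples of $\gamma$ in $[-2\ell-\gamma,0]$. Since $\log(1/\gamma) = O(\ell)$, there are $\exp(O(\ell m/k))$ such pairs. So with probability $1-o(1)$, all of them have $Z \leq \varepsilon$, and also $\|V\| \leq \ell$.

Finally, take any $S$ and any biases, shifted so that $\max_{j \in S} b_j = 0$. A unit with $b_j < -2\ell$ is never ranked first in $S$, and can be removed. Round the remaining biases to the nearest multiple of $\gamma$. Wherever $\chi(t) = 1$, the true score $h_j(\Gamma(t))$ differs from the rounded score $H_j(t,V(t))$ by at most
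$$ \frac{\gamma}{2} + \|\theta_j\| \left( \sqrt{1 + s^2\ell^2} - 1 \right) \ \leq \ \frac{\gamma}{2} + \frac{s^2\ell^3}{2} \ \leq \ \gamma .$$
Recall that $V(t') = V(t)$. Thus if $t \in P$ and $(t,V(t))$ is stable for the rounded biases, the same unit of $S$ is ranked first at $\Gamma(t)$ and $\Gamma(t')$.
\end{proof}

For large $m$, Fubini's theorem lets us fix $V$, with $\|V\| \leq \ell$, so that the conclusion of Lemma~\ref{lemma:twins} holds with probability at least $1/2$ over $\Theta$. This fixes $M$, $\mu$ and $f$. Take any such $\Theta$, and any biases.

\medskip\noindent
{\it Twins have similar codes.} For $t \in P$, write $T = T(\Gamma(t))$ and $T' = T(\Gamma(t'))$, and let $\Delta(t) = |T \setminus T'|/k = |T' \setminus T|/k$. Form a random set $S$ by including each unit independently with probability $1/(2k)$. The probability that $S \cap (T \cup T')$ consists of exactly one unit of $T \setminus T'$ and one unit of $T' \setminus T$ is at least
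$$ \frac{(k\Delta(t))^2}{(2k)^2} \left( 1 - \frac{1}{2k} \right)^{2k} \ \geq \ \frac{\Delta(t)^2}{16} .$$
Independently of this, $|S \setminus (T \cup T')| \leq m/k$ with probability at least $1/2$. When both occur, $|S| \leq 3m/k$ and the first-ranked unit of $S$ differs at $\Gamma(t)$ and $\Gamma(t')$. Averaging the conclusion of Lemma~\ref{lemma:twins} over $S$ gives $\int_P \Delta^2 \, dt \leq 32\varepsilon$. Since $P$ has measure at most $1/2$, the Cauchy--Schwarz inequality yields $\int_P \Delta \, dt \leq 4\sqrt{\varepsilon} = 0.04$.

\medskip\noindent
{\it The error.} Let $g = (1/k) \sum_j w_j z_j$, where $|w_j| \leq \sup|f| = c_1 r$. Then $|g(\Gamma(t)) - g(\Gamma(t'))| \leq 2c_1 r\Delta(t)$. For $t \in P$, it follows that
\begin{equation}
|(g-f)(\Gamma(t))| + |(g-f)(\Gamma(t'))| \ \geq \ 2c_1 r \big( |\sin(\pi t_1/r)| - \Delta(t) \big) .
\label{eq:twin-error}
\end{equation}
When $k=1$, inequality (\ref{eq:twin-error}) holds for every function $g$ of the code, since either $\Delta(t) = 1$ or the two codes coincide. The integral of $|\sin(\pi t_1/r)|$ over the left points is $1/\pi$. Integrating (\ref{eq:twin-error}) over $P$, we conclude that
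$$ \|g - f\|_1 \ \geq \ 2c_1 r \left( \frac{1}{\pi} - 0.1 - 0.04 \right) \ \geq \ \frac{c_1 r}{3} .$$
Together with (\ref{eq:r}), this proves the theorem.

\end{document}
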